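\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\Pp}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\GoF}{\mathrm{GoF}}
\newcommand{\hz}{\hat z}
\newcommand{\tz}{\tilde z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\one}{\mathbf 1}

\title{Optimal block estimates invalidate the plug-in goodness-of-fit test below half the exact recovery threshold in generic Poisson blockmodels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conditional chi-square test for a stochastic blockmodel (SBM) is known to remain valid when a strongly consistent estimate of the blocks is plugged in. We determine how far this guarantee extends. We consider Poisson SBMs with a fixed number of blocks, independent labels, and degrees of order $d\to\infty$, below the exact recovery threshold $Jd=\log n$. The parameters are assumed generic, which excludes the symmetric planted partition model. For every estimator that misclassifies asymptotically the fewest possible nodes, we compute the limiting Type 1 error. It moves from the nominal level to one in the window $Jd=\frac12\log n+\frac12\log\log n+O(1)$. Weakly consistent fixed points of variational EM give such estimators. Below the window we prove a lower bound for all estimators: with high probability, either the true model is rejected or the number of misclassified nodes exceeds the optimum by an explicit factor $\rho-o(1)$, where $\rho>1$. For two blocks the constant $\rho$ is best possible.
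\end{abstract}

\section{Introduction}

Goodness-of-fit tests for stochastic blockmodels are usually derived for a known block assignment and then run with an estimated one. Almendra-Hern\'andez, Bakenhus, Karwa, Ogawa and Petrovi\'c \cite{ABKOP}, extending \cite{Karwa}, give an exact conditional test for valued networks based on a block-corrected chi-square statistic. Their Proposition 3.9 justifies the plug-in version of the test when the estimator is strongly consistent, that is, when it labels every node correctly with high probability. The spectral test of Lei \cite{Lei} is justified under the same assumption. For estimating the dyad parameters, on the other hand, a vanishing fraction of errors does no harm \cite[Theorem 5.6]{ABKOP}.

\emph{The two kinds of consistency are separated by a wide range of networks.} If degrees are of order $d$, weak consistency is possible as soon as $d\to\infty$. Strong consistency becomes possible only near $Jd=\log n$, where $J$ is the Chernoff--Hellinger divergence of Abbe and Sandon \cite{AS}. We ask what the plug-in test does in between.

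\emph{Earlier work gives sufficient conditions.} The closest result is due to Zhang and Amini \cite[Theorem 1 and (13)]{ZA}. Their degree-adjusted chi-square statistic, which they apply to a subsample of the network, keeps its null distribution when $o(\sqrt n/d)$ nodes are misclassified. Jin et al.\ \cite{Jin} obtain normal limits for a different family of statistics with fitted parameters. Such results leave open whether a chi-square test really fails beyond this tolerance when the estimator is a good one. One might expect it to become conservative, since the labels were chosen to fit the data. We show that for generic parameters the opposite happens.

\emph{Our contributions.} We work with the Poisson SBM with a fixed number $k$ of blocks and independent labels. We assume $d\to\infty$, $\limsup Jd/\log n<1$, and three conditions on the parameters that hold almost everywhere (Section~\ref{sec:model}). Section~\ref{sec:stat} expands the statistic around the true assignment, for arbitrary data-dependent errors. Section~\ref{sec:est} identifies the smallest achievable number $R$ of misclassified nodes up to a factor $1+o(1)$. It is attained by a simple two-step estimator and by rounding any weakly consistent fixed point of variational EM. The main results are in Section~\ref{sec:main}.
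\begin{itemize}
\item For \emph{every} estimator attaining $R$, the plug-in test of level $\alpha$ has Type 1 error $\Phi(\Phi^{-1}(\alpha)+\xi_n)+o(1)$, where $\xi_n$ is an explicit positive multiple of $\sqrt{nd}\,e^{-Jd}$ (Theorem~\ref{thm:level}). The test is therefore valid down to half the exact recovery threshold, and below that point it rejects the true model with probability tending to one.
\item When $\xi_n\to\infty$, \emph{no} estimator can avoid rejection with probability bounded away from zero while making at most $(\rho-\epsilon)R$ errors. Here $\rho>1$ is explicit, and it is optimal for $k=2$ (Theorem~\ref{thm:price}).
\end{itemize}
The reason is an asymmetry at the decision boundary. An optimal rule confuses the two closest blocks more often in one direction than in the other, and the more frequent error is always the one that raises the chi-square statistic. Section~\ref{sec:disc} discusses the cases that we do not cover.

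\section{The sparse Poisson SBM and the plug-in test}\label{sec:model}

\begin{defn}[Sparse Poisson SBM]
Fix $k\ge2$, positive probabilities $\pi_1,\dots,\pi_k$ with sum one, and a symmetric $k\times k$ matrix $w$ with positive entries. The labels $Z_1,\dots,Z_n$ are independent with $\Pp(Z_u=i)=\pi_i$. Given $Z$, the counts $G_{uv}=G_{vu}$, $u<v$, are independent Poisson variables with means $d\,w_{Z_uZ_v}/n$, where $d=d_n$. There are no loops, and edges are counted with multiplicity.
\end{defn}

\subsection{The test}

For $z\in[k]^n$, let $n_i$ be the size of block $i$. Let $T_{ij}$ be the number of edges between blocks $i$ and $j$, and let $\hat\theta_{ij}$ be $T_{ij}$ divided by the number of such dyads. Let $m_{ui}(z)$ be the number of edges from $u$ to block $i$, and put $m_u(z)=(m_{ui}(z))_{i\le k}$. The statistic of \cite[Section 4]{ABKOP} is
\[
\GoF_z(G)=\sum_{u=1}^n\sum_{i=1}^k\frac{(m_{ui}(z)-n_i\hat\theta_{z_ui})^2}{n_i\hat\theta_{z_ui}},
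\]
with undefined terms omitted. Under the conditional distribution on the \emph{fiber} of $(z,T)$, the $T_{ij}$ edges of each block pair fall independently and uniformly on its dyads. The conditional $p$-value $p(z,G)$ is the probability, under this distribution, of a statistic at least $\GoF_z(G)$.

An \emph{estimator} $\hz$ is a function of $G$ and of independent randomness. It may use the model parameters. Its \emph{plug-in test} rejects if $p(\hz,G)\le\alpha$, where $\alpha\in(0,1)$ is fixed. We write
\[
s(z)=\#\{u:z_u\ne Z_u\},\qquad M(z)=\min_{\varsigma\in S_k}s(\varsigma\circ z).
\]
Permuting the block names changes neither $\GoF_z$ nor $p(z,G)$.

\subsection{Generic parameters}

Let $|\cdot|$ denote the $\ell^1$ norm on vectors. Put $m_u=m_u(Z)$ and $x_u=m_u/d$. A node of block $j$ usually has $x_u$ close to $\mu_j=(\pi_iw_{ji})_{i\le k}$. For $j\neq l$ define
\[
J_{jl}=\max_{0\le t\le1}\sum_i\big[(1-t)\mu_{ji}+t\mu_{li}-\mu_{ji}^{1-t}\mu_{li}^{t}\big],\qquad J=\min_{j\ne l}J_{jl}.
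\]
If $\mu_j\ne\mu_l$, the maximum is attained at a unique $t_{jl}\in(0,1)$, and $t_{lj}=1-t_{jl}$.

\begin{defn}\label{def:generic}
The parameters are \emph{generic} if, after renaming the blocks,
\begin{enumerate}
\item[(A1)] the numbers $|\mu_1|,\dots,|\mu_k|$ are distinct;
\item[(A2)] $\{1,2\}$ is the only pair with $J_{jl}=J$, and $t:=t_{12}>1/2$;
\item[(A3)] the numbers $\log(\mu_{2i}/\mu_{1i})$, $i\le k$, do not all lie in one lattice $h\mathbb Z$.
\end{enumerate}
\end{defn}

For any block probabilities, almost every $w$ is generic. Indeed, failure of (A1) or (A3), or an equality $t_{jl}=1/2$, forces one of countably many nontrivial analytic equations. Ties in (A2) form a null set because $J_{jl}$ is strictly monotone in $w_{jj}$ on each side of $w_{jl}$, while the divergences of pairs not containing $j$ do not involve $w_{jj}$.

\medskip\noindent\textbf{Standing assumptions.} From now on the parameters are generic and
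\begin{equation}\label{eq:regime}
d\to\infty,\qquad \limsup_{n\to\infty} Jd/\log n<1 .
\end{equation}

For $x\in[0,\infty)^k$ let
\[
\chi_j(x)=\sum_i\frac{(x_i-\mu_{ji})^2}{\mu_{ji}},\qquad
H_j(x)=\sum_i\Big[x_i\log\frac{x_i}{\mu_{ji}}-x_i+\mu_{ji}\Big].
\]
Put $x^*_i=\mu_{1i}^{1-t}\mu_{2i}^t$, $\sigma^2=\sum_ix_i^*\log^2(\mu_{2i}/\mu_{1i})$, and $\Delta=\chi_1(x^*)-\chi_2(x^*)$. Define
\begin{equation}\label{eq:R}
R=\frac{\pi_1^{1-t}\pi_2^{t}}{t(1-t)\,\sigma}\cdot\frac{ne^{-Jd}}{\sqrt{2\pi d}},
\qquad \xi_n=\frac{(2t-1)\Delta\,Rd}{\sqrt{2kn}} .
\end{equation}
By \eqref{eq:regime}, $R/d\to\infty$ and $R=o(n/d^2)$. The next lemma fixes the sign of $\xi_n$.

\begin{lemma}\label{lem:geom}
We have $\Delta>0$ and $H_1(x^*)=H_2(x^*)=J$. If $H_j(x)\le J$ and $l\ne j$, then $H_l(x)\ge J$, with strict inequality if $H_j(x)<J$. In particular $x^*\ne\mu_j$ for all $j$.
\end{lemma}

\begin{proof}
Expanding the squares gives
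\[
\Delta=\sum_i(\mu_{2i}-\mu_{1i})\big[(\mu_{2i}/\mu_{1i})^{2t-1}-1\big].
\]
Since $2t-1>0$, the two factors of each term have the same sign, so $\Delta>0$. The first-order condition for $t$ is
\begin{equation}\label{eq:foc}
\sum_ix_i^*\log(\mu_{2i}/\mu_{1i})=\sum_i(\mu_{2i}-\mu_{1i}),
\end{equation}
which says that $H_1(x^*)=H_2(x^*)$. Finally, with $a_i=\mu_{ji}^{1-t_{jl}}\mu_{li}^{t_{jl}}$,
\[
(1-t_{jl})H_j(x)+t_{jl}H_l(x)=J_{jl}+\sum_i\big[x_i\log(x_i/a_i)-x_i+a_i\big].
\]
The last sum is nonnegative and vanishes at $x=a$. This gives the remaining claims.
\end{proof}

Let $\Gamma$ be the largest of the numbers
\[
\max_{x:\,H_j(x)\le J}\big[\chi_j(x)-\chi_l(x)\big]\quad(j\ne l),
\qquad (\chi_1+\chi_2-2\chi_l)(x^*)\quad(3\le l\le k).
\]
The sets $\{H_j\le J\}$ are compact, and $\Gamma\ge\Delta$. Define
\begin{equation}\label{eq:rho}
\varrho(y)=(1+y)^t(1-y)^{1-t},\qquad y_0=\min\{2t-1,\Delta/\Gamma\},\qquad \rho=\varrho(y_0).
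\end{equation}
The function $\varrho$ is strictly increasing on $[0,2t-1]$, so $1<\rho\le 2t^t(1-t)^{1-t}<2$.

\begin{ex}
Take two equally likely blocks with $w_{11}=2$, $w_{12}=4$ and $w_{22}=400$. Then $\mu_1=(1,2)$ and $\mu_2=(2,200)$. The parameters are generic, with $t\approx0.666$, $J\approx91$ and $\Delta\approx716$.
\end{ex}

Below, $c$ and $C$ are positive constants that do not depend on $n$ and may change from line to line. In proofs we discard events of probability $o(1)$ without further comment.

\section{The statistic under a perturbed block assignment}\label{sec:stat}

We first record some properties of the network. Let $e(S)$ be the number of edges inside a set $S$ of nodes, and let $\cA_\epsilon=\{u:|x_u-\mu_{Z_u}|>\epsilon\}$.

\begin{lemma}\label{lem:struct}
There is a constant $C_0$ such that for every $\epsilon>0$ there are $r,c>0$ with the following properties. Let $\cE_\epsilon$ be the set of nodes that have degree above $C_0d$ or more than $r$ edges to $\cA_\epsilon$.
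\begin{enumerate}
\item[(i)] With high probability, $\max G_{uv}\le2$ and $|\cA_\epsilon|\le ne^{-cd}$, and the true assignment satisfies $n_i/n=\pi_i+O(n^{-1/3})$ and $n\hat\theta_{ij}/d=w_{ij}+O(n^{-1/3})$.
\item[(ii)] $\sum_{v\in\cE_\epsilon}(d+\deg v)^2=o_p(R)$.
\item[(iii)] If $\delta_n\to0$, then $\max_{0<|S|\le\delta_nn}e(S)/(d|S|)=o_p(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The estimates of $n_i$ and $\hat\theta_{ij}$ follow from Chebyshev's inequality. Condition on a $Z$ with such block sizes. We have $\sum_{u<v}\Pp(G_{uv}\ge3)=O(d^3/n)$. Poisson tail bounds and Markov's inequality bound $|\cA_\epsilon|$. This proves (i).

For (ii), choose $C_0$ so that a Poisson variable with mean at most $d\max w_{ij}$ exceeds $C_0d$ with probability at most $e^{-4Jd}$. Let $r=2h$. Suppose that all multiplicities are at most two and that $v$ has more than $r$ edges to $\cA_\epsilon$. Then $v$ has distinct neighbors $u_1,\dots,u_h$ whose count vectors, computed outside $\{v,u_1,\dots,u_h\}$, each differ from their means by at least $\epsilon d/2$. For fixed nodes, these $h$ events and the $h$ adjacencies are independent. The probability that such neighbors exist is thus at most $(Cd\,e^{-cd})^h$ for large $n$, with $c$ independent of $h$. This is at most $e^{-4Jd}$ for a suitable $h$. Since $\E(d+\deg v)^4=O(d^4)$, the Cauchy--Schwarz and Markov inequalities bound the sum in (ii) by $O_p(nd^2e^{-2Jd})=o_p(R)$.

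For (iii), fix $\eta>0$. The probability that some set of size $a\le\delta_nn$ spans at least $\eta da$ edges is at most
\[
\Big(\frac{en}{a}\Big)^a\Big(\frac{Ca}{\eta n}\Big)^{\eta da}\le(e\delta_n)^a
\]
for large $n$. The sum over $a\ge1$ tends to zero.
\end{proof}

By (ii), uniformly over all sets $S$ of nodes,
\begin{equation}\label{eq:sets}
\sum_{u\in S}(1+|x_u|)^2\le C|S|+o_p(R).
\end{equation}
The same bound therefore holds for $\sum_{u\in S}\deg u/d$ and for $\sum_{u\in S}\max_j\chi_j(x_u)$.

In the next two lemmas, $z$ is a random assignment that may depend on $(G,Z)$ in any way. Put
\[
W(z)=\frac{\GoF_z(G)-kn}{\sqrt{2kn}},\qquad
\Psi(z)=\sum_u\big[\chi_{z_u}(x_u)-\chi_{Z_u}(x_u)\big].
\]
We use the following case of a theorem of Morris \cite{Morris}. If $b$ balls fall independently and uniformly into $a$ cells, where $a\to\infty$ and $b/a$ is bounded away from zero, then Pearson's statistic $X^2$ satisfies $(X^2-a)/\sqrt{2a}\Rightarrow N(0,1)$.

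\begin{lemma}\label{lem:clt}
We have $W(Z)\Rightarrow N(0,1)$. If $s(z)=o_p(n)$, then $p(z,G)=1-\Phi(W(z))+o_p(1)$.
\end{lemma}

\begin{proof}
Consider any deterministic sequence of fibers with $n_i\asymp n$ and $T_{ij}\asymp nd$. For $i\ne j$, the two endpoints of each edge are independent and uniform in their blocks. This block pair therefore contributes two independent Pearson statistics, with $n_i$ and $n_j$ cells.

For $i=j$, generate the edges by drawing $2T_{ii}$ independent uniform endpoints and then redrawing the loops. There are $O_p(d)$ loops and the largest count is $O_p(\log n)$. Redrawing thus changes the Pearson statistic $X^2$ of the endpoints by $O_p(\log n)$. The contribution of this pair to $\GoF$ is $(1-1/n_i)X^2+\hat\theta_{ii}=X^2+O_p(1)$.

Up to $O_p(\log n)$, the statistic is a sum of $k^2$ independent Pearson statistics with $kn$ cells in total. Its standardized distribution function therefore converges uniformly to $\Phi$. As the sequence was arbitrary, the convergence is uniform over fibers with $n_i/n$ and $T_{ij}/(nd)$ in a fixed compact subset of $(0,\infty)$. By Lemma~\ref{lem:struct}(i) and \eqref{eq:sets}, the observed fibers of $Z$ and of $z$ are of this kind. Both claims follow.
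\end{proof}

\begin{lemma}[Expansion of the statistic]\label{lem:expand}
If $s(z)=o_p(n)$, then
\[
\GoF_z(G)-\GoF_Z(G)=d\,\Psi(z)+o_p\big(d\,(s(z)+R)\big).
\]
\end{lemma}

\begin{proof}
Fix $\epsilon\in(0,1)$. In this proof $C$ does not depend on $\epsilon$. Let $S=\{u:z_u\ne Z_u\}$ and $s'=|S|+R$, and let $D_u$ be the number of edges from $u$ to $S$. Then $\sum_uD_u\le Cds'$ by \eqref{eq:sets}. Writing $m'_u=m_u(z)$, we have $|m'_u-m_u|\le2D_u$ and $|m_u'|=|m_u|$.

Let $b_j$ and $b'_j$ be the vectors $(n_i\hat\theta_{ji})_{i\le k}$ computed from $Z$ and from $z$. Then $b_j=d\mu_j+o(d)$ and $|b'_j-b_j|\le Cds'/n$. With $F(m,b)=\sum_i(m_i-b_i)^2/b_i$, we pass from $\sum_uF(m_u,b_{Z_u})$ to $\sum_uF(m'_u,b'_{z_u})$ in three steps.

\emph{Changing the labels.} We have $F(m_u,b_j)=d\chi_j(x_u)+o(d)(1+|x_u|)^2$ uniformly in $u$. By \eqref{eq:sets}, replacing $b_{Z_u}$ by $b_{z_u}$ changes the sum by $d\Psi(z)+o_p(ds')$.

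\emph{Changing the counts.} Next replace $m_u$ by $m'_u$. The terms with $u\in\cE_\epsilon$ change by $o_p(R)$ in total, and every other term changes by at most $CD_u$. Let $S'=S\cup\{u:D_u>\epsilon d\}$. If $u\notin\cE_\epsilon\cup\cA_\epsilon\cup S'$, then $m_u$ and $m_u'$ are both within $4\epsilon d$ of $b_{z_u}$, so the term changes by at most $C\epsilon D_u$. Since $|S'|\le Cs'/\epsilon=o_p(n)$, Lemma~\ref{lem:struct} gives
\[
\sum_{u\in S'}D_u\le2e(S')=o_p(ds'),\qquad
\sum_{u\in\cA_\epsilon}D_u\le r|S|+\sum_{v\in\cE_\epsilon}\deg v=o_p(ds').
\]
The total change is at most $(C\epsilon+o_p(1))ds'$.

\emph{Changing the centers.} Finally move $b_{ji}$ to $b'_{ji}$. At an intermediate value $b$, the derivative of the sum is $\sum_{u:z_u=j}(1-(m'_{ui}/b)^2)$. The terms with $u\notin\cE_\epsilon\cup\cA_\epsilon\cup S'$ are at most $C\epsilon$ in absolute value. The others sum to $o_p(n)$ by \eqref{eq:sets}. The total change is again at most $(C\epsilon+o_p(1))ds'$.

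Since $\epsilon$ was arbitrary, the lemma follows.
\end{proof}

\section{Optimal estimation of the block assignment}\label{sec:est}

\subsection{Counting ambiguous nodes}

Let $P_x$ be the law of $k$ independent Poisson variables with mean vector $dx$. Put
\[
q_j(m)=\pi_jP_{\mu_j}(m),\qquad \ell(m)=\log\frac{q_2(m)}{q_1(m)} .
\]
For $|m|=O(d)$, Stirling's formula gives
\begin{equation}\label{eq:ld}
q_j(m)=e^{-dH_j(m/d)+O(\log d)} .
\end{equation}

\begin{lemma}\label{lem:count}
Let $f=f_n:[k]\times\mathbb N^k\to[0,1]$ be deterministic, and let $\nu=n\sum_{j,m}q_j(m)f(j,m)$. Then
\[
\sum_uf(Z_u,m_u)=\nu+o_p(\nu+R).
\]
For fixed $\epsilon$, the nodes with a neighbor in $\cA_\epsilon$ contribute $o_p(\nu+R)$ to this sum.
\end{lemma}

\begin{proof}
By the choice of $C_0$, we may set $f=0$ for $|m|>C_0d$, at a cost of $o_p(R)$ on both sides. Condition on $Z$ as in Lemma~\ref{lem:struct}(i), and write $f_u=f(Z_u,m_u)$. Uniformly in $|m|\le C_0d$,
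\[
\Pp(m_u=m)=(1+O(dn^{-1/3}))P_{\mu_{Z_u}}(m).
\]
Hence $\E\sum_uf_u=(1+o(1))\nu$. The same estimate holds given $G_{uv}=0$, and under that conditioning $m_u$ and $m_v$ are independent. Given $m_u$, the edges from $u$ are uniform within each block, so $\E[f_u\one\{G_{uv}\ge1\}]\le(Cd/n)\E f_u$. It follows that
\[
\E\Big(\sum_uf_u\Big)^2\le(1+o(1))\nu^2+Cd\nu .
\]
As $d=o(R)$, Chebyshev's inequality proves the first claim.

If $G_{uv}\le2$ and $v\in\cA_\epsilon$, then the count vector of $v$ computed without $u$ differs from its mean by at least $\epsilon d/2$. This event has probability at most $e^{-cd}$ and is independent of the edges at $u$. Since $u$ has at most $C_0d$ neighbors when $f_u\ne0$, the contribution in the second claim is $O_p(de^{-cd}\nu)$.
\end{proof}

The next lemma is the classical tilting computation of Bahadur and Ranga Rao \cite{BR}. It uses Stone's local limit theorem \cite{Stone}: if $S_N$ is a sum of $N$ i.i.d.\ nonlattice variables with mean zero and variance $\sigma^2$, then for each $h>0$,
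\[
\sup_a\Big|\sigma\sqrt{2\pi N}\,\Pp(a<S_N\le a+h)-he^{-a^2/(2\sigma^2N)}\Big|\to0 .
\]

\begin{lemma}\label{lem:llt}
Let $\phi:\mathbb R\to\mathbb R$ have finitely many discontinuities and satisfy $|\phi(a)|\le Ce^{-c|a|}$. Then
\[
n\sum_mq_1(m)^{1-t}q_2(m)^t\phi(\ell(m))=\Big(t(1-t)\int\phi+o(1)\Big)R .
\]
The terms with $|m/d-x^*|>d^{-1/4}$ contribute $o(R)$.
\end{lemma}

\begin{proof}
We have $q_1^{1-t}q_2^t=\pi_1^{1-t}\pi_2^te^{-Jd}P_{x^*}$. Under $P_{x^*}$, equation \eqref{eq:foc} shows that $\ell$ is a sum of $\lfloor d\rfloor$ i.i.d.\ centered variables of variance $\sigma^2$ and an independent tight remainder. The summands are nonlattice by (A3). Thus $\sigma\sqrt{2\pi d}\,P_{x^*}(a<\ell\le a+h)$ tends to $h$ for each $a$ and is bounded uniformly in $a$. Approximating $\phi$ by step functions gives the first claim. The second holds because $P_{x^*}(|m/d-x^*|>d^{-1/4})\le Ce^{-c\sqrt d}$.
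\end{proof}

Note that $q_1=q_1^{1-t}q_2^te^{-t\ell}$ and $q_2=q_1^{1-t}q_2^te^{(1-t)\ell}$. For each fixed $h\in\mathbb R$, the lemma therefore gives
\begin{equation}\label{eq:tails}
n\sum_{\ell(m)\ge h}q_1(m)\sim(1-t)e^{-th}R,\qquad
n\sum_{\ell(m)\le h}q_2(m)\sim te^{(1-t)h}R,
\end{equation}
and likewise with strict inequalities. For fixed $\eta\ge0$, let $f_\eta(j,m)$ be the indicator that $q_l(m)\ge e^{-\eta}q_j(m)$ for some $l\ne j$. On that event $q_j\le e^\eta q_j^{1-t_{jl}}q_l^{t_{jl}}$. So a pair other than $\{1,2\}$ contributes $O(ne^{-dJ_{jl}})=o(R)$ to the following sum, and \eqref{eq:tails} yields
\begin{equation}\label{eq:feta}
n\sum_{j,m}q_j(m)f_\eta(j,m)\le(e^\eta+o(1))R .
\end{equation}

\subsection{A pilot estimator}

Let $\tz$ be an optimal $k$-means clustering of the $n$ numbers $\deg u/d$. Name its clusters so that their centers are in the same order as the numbers $|\mu_j|$. The partition itself does not depend on the model parameters.

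Fix $\epsilon_0>0$ smaller than a third of every gap between the $|\mu_j|$ and a third of every distance $|x^*-\mu_j|$. By \eqref{eq:ld}, we may also take it so small that, for some $c_0>0$ and all large $n$,
\begin{equation}\label{eq:margin}
\log\frac{q_j(m)}{q_l(m)}\ge2c_0d\qquad\text{whenever }|m/d-\mu_j|\le\epsilon_0\text{ and }l\ne j.
\end{equation}
Write $\cA=\cA_{\epsilon_0}$ and $\cE=\cE_{\epsilon_0}$.

The centers $|\mu_1|,\dots,|\mu_k|$ have $k$-means cost $O_p(n/d)$. Hence each of them is within $o_p(1)$ of an optimal center, and by (A1) the estimator $\tz$ is correct outside $\cA$ with high probability. Consequently
\begin{equation}\label{eq:pilot}
\begin{aligned}
&|m_u(\tz)-m_u|\le2r&&\text{if }u\notin\cE,\\
&m_u(\tz)=m_u&&\text{if $u$ has no neighbor in }\cA .
\end{aligned}
\end{equation}

\subsection{A joint lower bound for the errors and the statistic}

The following inequality drives both main theorems. As in the lower bounds of \cite{AS,YP}, we judge a node with the labels of its neighbors revealed. Here the loss also charges each error for its effect on the statistic.

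\begin{prop}\label{prop:lower}
There is $y_1>0$ such that for every fixed $y\in(-y_1,y_0)$ and every estimator $\hz$,
\[
s(\hz)+\frac y\Delta\Psi(\hz)\ge(\varrho(y)-o_p(1))R .
\]
\end{prop}

\begin{proof}
Put $\lambda=y/\Delta$ and
\[
c_x(j,l)=\one\{j\ne l\}+\lambda(\chi_l(x)-\chi_j(x)).
\]
The left side equals $\sum_uc_{x_u}(Z_u,\hz_u)$. We have
\begin{equation}\label{eq:positive}
\begin{aligned}
&c_x(j,l)>0&&\text{if }H_j(x)\le J\text{ and }l\ne j,\\
&\lambda(\chi_1+\chi_2-2\chi_l)(x^*)\le1&&\text{if }l\ge3 .
\end{aligned}
\end{equation}
For $y\ge0$ this holds because $\lambda\Gamma<1$. For $y<0$ it holds by compactness if $y_1$ is small.

\emph{Negative terms are negligible.} By compactness, there is $\eta>0$ such that $c_x(j,l)\ge0$ whenever $H_j(x)\le J+\eta$. By \eqref{eq:ld} and Lemmas~\ref{lem:struct}(ii) and~\ref{lem:count}, only $o_p(R)$ nodes have $H_{Z_u}(x_u)>J+\eta$. By \eqref{eq:sets}, the negative terms sum to $o_p(R)$.

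\emph{An independent set of ambiguous nodes.} Let
\[
\cI_0=\{u:|m_u(\tz)/d-x^*|\le2d^{-1/4}\},
\]
and let $\cI$ consist of the nodes of $\cI_0$ with no neighbor in $\cI_0$. Both sets are functions of $G$. By \eqref{eq:pilot} and the choice of $\epsilon_0$, we have $\cI_0\subseteq\cA\cup\cE$. Thus $|\cI|\le n/d^2$, and $\cI$ contains every node with $|x_u-x^*|\le d^{-1/4}$ that has no neighbor in $\cA\cup\cE$.

Condition on $G$, on $\hz$, and on the labels outside $\cI$. Since $\cI$ spans no edge, this determines $m_u$ for all $u\in\cI$. In particular it determines
\[
\cI'=\{u\in\cI:|x_u-x^*|\le d^{-1/4}\}.
\]
With high probability the conditioned data satisfy $|\cI|\le n/d^2$ and have $\pi_in+O(n/d^2)$ labels equal to $i$. Assume that they do. Given also the other labels in $\cI$, the probability that $Z_u=j$ is proportional to
\[
\pi_j\prod_iw_{ji}^{m_{ui}}\exp\Big(-\frac dn\sum_{v\ne u}w_{jZ_v}\Big).
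\]
Whatever those labels are, this probability equals
\begin{equation}\label{eq:post}
(1+O(1/d))\,\frac{q_j(m_u)}{\sum_lq_l(m_u)} .
\end{equation}
By averaging, \eqref{eq:post} remains true given any subset of those labels.

\emph{The loss on this set.} For $u\in\cI'$ let $Y_u=c_{x_u}(Z_u,\hz_u)\one\{Z_u\le2\}$. By \eqref{eq:positive} and continuity, $c_{x_u}(j,l)=(1+o(1))c_{x^*}(j,l)$ for $j\le2$. In particular $0\le Y_u\le C$.

The quantity $q_1c_{x^*}(1,l)+q_2c_{x^*}(2,l)$ equals $(1+y)q_2$ for $l=1$ and $(1-y)q_1$ for $l=2$. For $l\ge3$ it exceeds the average of these two values by
\[
\tfrac12(q_1+q_2)\big[1-\lambda(\chi_1+\chi_2-2\chi_l)(x^*)\big]\ge0.
\]
Reveal the labels in $\cI'$ one at a time. By \eqref{eq:post}, each $Y_u$ has conditional mean at least $(1-o(1))f(m_u)$, where
\[
f(m)=\frac{\min\{(1-y)q_1(m),(1+y)q_2(m)\}}{\sum_lq_l(m)}\,\one\{|m/d-x^*|\le d^{-1/4}\}.
\]
A direct integration gives
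\[
t(1-t)\int\min\{(1-y)e^{-ta},(1+y)e^{(1-t)a}\}\,da=\varrho(y).
\]
Only $o_p(R)$ nodes have a neighbor in $\cE$. Lemmas~\ref{lem:count} and~\ref{lem:llt} therefore show that
\[
V:=\sum_{u\in\cI'}f(m_u)=(\varrho(y)+o_p(1))R.
\]
The value of $V$ is fixed by our conditioning. For $a>0$, convexity and successive conditioning bound the conditional expectation of $\exp(-a\sum_uY_u)$ by $\exp(-(1-o(1))V(1-e^{-aC})/C)$. Markov's inequality with small fixed $a$ now gives $\sum_uY_u\ge(1-o_p(1))V$. Together with the bound on the negative terms, this proves the proposition.
\end{proof}

There are only $k!$ ways to rename the blocks, so the proposition holds for all renamings of $\hz$ simultaneously. Taking $y=0$ shows that every estimator satisfies
\begin{equation}\label{eq:bayes}
M(\hz)\ge(1-o_p(1))R .
\end{equation}

\begin{defn}
An estimator $\hz$ is \emph{efficient} if $M(\hz)/R\to1$ in probability.
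\end{defn}

\subsection{Efficiency of EM estimators}

A \emph{soft assignment} $\tau$ gives each node a probability vector $(\tau_{uj})_{j\le k}$. Ordinary assignments are the special case of point masses. Define
\[
\hat\pi_j=\frac1n\sum_u\tau_{uj},\qquad
\hat\theta_{ji}=\frac{\sum_{u\ne v}\tau_{uj}\tau_{vi}G_{uv}}{\sum_{u\ne v}\tau_{uj}\tau_{vi}},
\]
\[
L_{uj}(\tau)=\log\hat\pi_j+\sum_{v\ne u}\sum_i\tau_{vi}\big(G_{uv}\log\hat\theta_{ji}-\hat\theta_{ji}\big).
\]
A fixed point of variational EM \cite{MRV} satisfies $\tau_{uj}\propto e^{L_{uj}(\tau)}$. At a fixed point of classification EM, each $\tau_u$ is a point mass at a maximizer of $L_{uj}(\tau)$. We call $\tau$ \emph{weakly consistent} if $\sum_u(1-\tau_{uZ_u})=o_p(n)$ after renaming the blocks.

\begin{thm}\label{thm:em}
Assume generic parameters and \eqref{eq:regime}. Let $\tau$ be the pilot estimator $\tz$, or a weakly consistent fixed point of variational or classification EM computed from $G$. Then any estimator with $\hz_u\in\arg\max_jL_{uj}(\tau)$ for all $u$ is efficient.
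\end{thm}

\begin{proof}
Rename the blocks so that $\gamma_u=1-\tau_{uZ_u}$ has average $\bar\gamma=o_p(1)$. By Lemma~\ref{lem:struct},
\begin{equation}\label{eq:total}
\sum_{u,v}G_{uv}\gamma_v\le C_0dn\bar\gamma+o_p(R).
\end{equation}
So $\hat\pi_j$ and $n\hat\theta_{ji}/d$ are within $O(\bar\gamma+R/n+n^{-1/3})$ of $\pi_j$ and $w_{ji}$. Uniformly over $u\notin\cE$ and $j,l\in[k]$, it follows that
\begin{equation}\label{eq:score}
\Big|L_{uj}-L_{ul}-\log\frac{q_j(m_u)}{q_l(m_u)}\Big|\le C\sum_vG_{uv}\gamma_v+Cd\bar\gamma+o(1).
\end{equation}

Let $S=\{u\notin\cA\cup\cE:\gamma_u>e^{-c_0d}\}$. We claim that $|S|\le|\cE|$. For the pilot estimator, $S$ is empty. At a fixed point, each $u\in S$ has $L_{uZ_u}-L_{ul}\le c_0d+\log k$ for some $l\ne Z_u$. Then \eqref{eq:margin} and \eqref{eq:score} give $\sum_vG_{uv}\gamma_v\ge cd$, and \eqref{eq:total} gives $|S|=o_p(n)$. Neighbors outside $S\cup\cE$ contribute at most $r+C_0de^{-c_0d}$ to $\sum_vG_{uv}\gamma_v$. So each $u\in S$ has at least $cd/2$ edges to $S\cup\cE$. If $|S|>|\cE|$, then $e(S\cup\cE)\ge cd|S\cup\cE|/8$, contrary to Lemma~\ref{lem:struct}(iii). This proves the claim.

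It follows that $d\bar\gamma\le de^{-c_0d}+d(|\cA|+2|\cE|)/n=o_p(1)$. Also, by Lemma~\ref{lem:struct}(ii), only $o_p(R)$ nodes lie in $\cE$ or have a neighbor in $S\cup\cE$. For every other node, the right side of \eqref{eq:score} is at most a constant $\eta_1$. If in addition the node has no neighbor in $\cA$, the right side is uniformly $o_p(1)$. For every fixed $\eta>0$ we conclude that
\[
M(\hz)\le\sum_uf_\eta(Z_u,m_u)+\sum_{u\text{ adjacent to }\cA}f_{\eta_1}(Z_u,m_u)+o_p(R).
\]
By Lemma~\ref{lem:count} and \eqref{eq:feta}, this is at most $(e^\eta+o_p(1))R$. Let $\eta\to0$ and use \eqref{eq:bayes}.
\end{proof}

\begin{rmk}[Comparison with earlier results]
For Bernoulli and labeled networks, the optimal error exponent is known \cite{AS,YP}. The factor $d^{-1/2}$ appears in \cite{ZL}; see also \cite{Zhou}. Variational methods are shown to attain the optimal exponent in \cite{ZZ,LWY}. We need the leading constant, and the split of the errors between the two directions, because by Theorem~\ref{thm:price} a constant factor in the number of errors can change the outcome of the test.
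\end{rmk}

\section{Asymptotic Type 1 error of the plug-in test}\label{sec:main}

\begin{thm}[The threshold]\label{thm:level}
Assume generic parameters and \eqref{eq:regime}, and let $\hz$ be any efficient estimator. Then
\[
\GoF_{\hz}(G)-\GoF_Z(G)=\big((2t-1)\Delta+o_p(1)\big)Rd
\]
and
\[
\Pp\big(p(\hz,G)\le\alpha\big)=\Phi\big(\Phi^{-1}(\alpha)+\xi_n\big)+o(1).
\]
In particular, put $\omega_n=Jd-\frac12\log n-\frac12\log\log n$. The Type 1 error tends to $\alpha$ if and only if $\omega_n\to+\infty$, and it tends to $1$ if and only if $\omega_n\to-\infty$.
\end{thm}

\begin{proof}
Rename the blocks so that $s(\hz)=M(\hz)=(1+o_p(1))R$. For each small fixed $y$ of either sign, Proposition~\ref{prop:lower} gives
\[
y\,\frac{\Psi(\hz)}{\Delta R}\ge\varrho(y)-1-o_p(1).
\]
We have $\varrho(0)=1$ and $\varrho'(0)=2t-1$. Letting $y$ tend to zero from both sides shows that $\Psi(\hz)/R\to(2t-1)\Delta$ in probability. Lemma~\ref{lem:expand} now gives the first claim, which can be written as
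\[
W(\hz)=W(Z)+(1+o_p(1))\xi_n.
\]
Along any subsequence on which $\xi_n$ converges in $[0,\infty]$, Lemma~\ref{lem:clt} gives the second claim. It therefore holds along the whole sequence.

By \eqref{eq:R} and Lemma~\ref{lem:geom}, $\xi_n$ is a positive constant times $e^{-\omega_n}\sqrt{d/\log n}$. Along subsequences with $d\asymp\log n$, this gives the last claim. Along subsequences with $d=o(\log n)$, we have both $\omega_n\to-\infty$ and $\xi_n\to\infty$.
\end{proof}

\begin{rmk}[Tolerance to errors]
If $\xi_n\to0$, then \eqref{eq:sets} and Lemmas~\ref{lem:clt} and~\ref{lem:expand} give $p(\hz,G)-p(Z,G)\to0$ in probability for every estimator with $M(\hz)=o_p(\sqrt n/d)$. This is the analogue, for the present test, of the sufficient condition in \cite{ZA}. Theorem~\ref{thm:level} with bounded $\omega_n$ shows that $o_p$ cannot be replaced by $O_p$, even for efficient estimators.
\end{rmk}

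Below the threshold, an estimator has to give up accuracy in order to avoid rejection. The next theorem says how much.

\begin{thm}[The price of validity]\label{thm:price}
Assume generic parameters, $d\to\infty$ and $\omega_n\to-\infty$. Let $\rho>1$ be given by \eqref{eq:rho}, and fix $\epsilon>0$.
\begin{enumerate}
\item[(a)] Every estimator $\hz$ satisfies
\[
\Pp\big(p(\hz,G)>\alpha\ \text{ and }\ M(\hz)\le(\rho-\epsilon)R\big)\to0 .
\]
\item[(b)] If $k=2$, there is an estimator $\hz$, depending on the model parameters, with
\[
\Pp\big(p(\hz,G)>\alpha\ \text{ and }\ M(\hz)\le(\rho+\epsilon)R\big)\to1 .
\]
\end{enumerate}
\end{thm}

\begin{proof}
The assumptions imply \eqref{eq:regime} and $\sqrt n=o(Rd)$.

(a) Let $z$ be the best renaming of $\hz$ if $M(\hz)\le2R$, and let $z=Z$ otherwise. Apply Lemmas~\ref{lem:clt} and~\ref{lem:expand} to $z$. On the event in (a), $W(z)$ is bounded above by a constant, while $W(Z)=O_p(1)$. On that event, therefore,
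\[
d\,\Psi(z)\le O_p(\sqrt n)+o_p(Rd)=o_p(Rd).
\]
Choose $y\in(0,y_0)$ with $\varrho(y)>\rho-\epsilon$. Proposition~\ref{prop:lower} gives $M(\hz)\ge(\varrho(y)-o_p(1))R$ on the same event. Its probability must therefore tend to zero.

(b) By Lemmas~\ref{lem:clt} and~\ref{lem:expand}, it suffices to find an estimator that with high probability has $s(\hz)\le(\rho+\epsilon)R$ and $\Psi(\hz)\le-cR$. Its $p$-value then tends to one.

For $h\in\mathbb R$, let $z^h$ put $u$ in block $2$ if $\ell(m_u(\tz))>h$, and in block $1$ otherwise. By \eqref{eq:pilot}, this rule can differ from the same rule applied to $m_u$ only at nodes of $\cE$, or at nodes that have $\ell(m_u)=O(1)$ and a neighbor in $\cA$. By Lemma~\ref{lem:count} and \eqref{eq:feta}, there are $o_p(R)$ such nodes. The numbers of errors in the two directions are thus given by \eqref{eq:tails}, up to $o_p(R)$. By Lemmas~\ref{lem:count} and~\ref{lem:llt}, all but $o_p(R)$ of the errors have $|x_u-x^*|\le d^{-1/4}$. Using \eqref{eq:sets} for the rest, we obtain the limits in probability
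\begin{align*}
s(z^h)/R&\to A(h):=te^{(1-t)h}+(1-t)e^{-th},\\
\Psi(z^h)/(\Delta R)&\to B(h):=te^{(1-t)h}-(1-t)e^{-th}.
\end{align*}
At $h_0=\log\frac{1-y_0}{1+y_0}$ we have $e^{(1-t)h_0}=\rho/(1+y_0)$ and $e^{-th_0}=\rho/(1-y_0)$. Hence
\[
A(h_0)+y_0B(h_0)=\rho,\qquad B(h_0)=\rho\,\frac{2t-1-y_0}{1-y_0^2}\ge0 .
\]

If $y_0=2t-1$, then $A(h_0)=\rho$ and $B(h_0)=0$. Since $B$ is strictly increasing, $z^h$ has the required properties for $h$ slightly below $h_0$.

Otherwise $y_0=\Delta/\Gamma$. Fix a small $\eta>0$. Since $k=2$, there are $j\ne l$ and a point with $H_j\le J$ at which $\chi_j-\chi_l=\Gamma$. Move this point slightly toward $\mu_j$. By convexity of $H_j$, we obtain a closed ball $O$ in the positive orthant on which $H_j<J$ and $\chi_j-\chi_l>(1-\eta)\Gamma$. By Lemma~\ref{lem:geom}, $H_l>J$ on $O$.

Let $U$ be the set of nodes for which $m_u(\tz)/d$ lies in the concentric ball of half the radius. By \eqref{eq:ld}, \eqref{eq:pilot} and Lemma~\ref{lem:count}, $|U|/R\to\infty$ in probability, and all but $o_p(R)$ nodes of $U$ have $x_u\in O$ and $Z_u=j$. For large $n$, the rule $z^{h_0}$ assigns all of $U$ to block $j$. Obtain $\hz$ from $z^{h_0}$ by moving $\lceil\beta R\rceil$ nodes of $U$ to block $l$, where
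\[
\beta=\frac{\Delta B(h_0)+\eta}{(1-\eta)\Gamma}.
\]
Then $\Psi(\hz)\le(-\eta+o_p(1))R$ and $s(\hz)\le(A(h_0)+\beta+o_p(1))R$. As $\eta\to0$, the constant $A(h_0)+\beta$ tends to $A(h_0)+y_0B(h_0)=\rho$. A small enough $\eta$ completes the proof.
\end{proof}

\begin{rmk}
Let $k=2$, fix the block probabilities, and let a generic $w$ be close to a positive constant matrix. Put $\delta=|\mu_1-\mu_2|$. The sets $\{H_j\le J\}$ lie within $O(\delta)$ of $\mu_1$, and there $\chi_l=2H_l+O(\delta^3)$ for $l=1,2$. Lemma~\ref{lem:geom} then gives $\Gamma=O(\delta^3)$, whereas $\Delta/(2t-1)\asymp\delta^2$. For such models $y_0=2t-1$, and the optimal factor takes the simple form $\rho=2t^t(1-t)^{1-t}$.
\end{rmk}

\section{Discussion}\label{sec:disc}

For generic sparse Poisson SBMs, the strong consistency assumed in \cite[Proposition 3.9]{ABKOP} is more than asymptotic validity requires: half of the degree needed for exact recovery is enough, to first order. Weak consistency is not enough, even at the optimal rate with the optimal constant. Our probabilities include the randomness of the labels. By Markov's inequality, each conclusion that holds with probability tending to one also holds conditionally on $Z=z$, for all $z$ outside a set of vanishing probability. The failure therefore occurs for fixed block assignments as well.

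There is a consequence for model selection. Suppose that one selects the smallest number of blocks that the plug-in test does not reject, using an estimator that is efficient at the true number $k$. When $\omega_n\to-\infty$, Theorem~\ref{thm:level} shows that this rule returns $k$ with probability tending to zero.

These results concern point estimates, and they do not show that the partial Bayes test of \cite{ABKOP} fails. If $Z'$ is an exact draw from the posterior under the true parameters, then $(G,Z')$ has the same law as $(G,Z)$, so $p(Z',G)$ is a valid $p$-value; compare \cite[Theorem 5.3]{MM}. Theorem~\ref{thm:price} shows that, below the threshold, any way of choosing labels that keeps the test valid must lose some accuracy.

Several cases remain open. When $t=1/2$, as in the symmetric planted partition model, $\Delta$ vanishes and a finer expansion is needed. We have not treated lattice likelihood ratios or the labeled SBM, and we do not claim that $\rho$ is optimal for $k\ge3$. Finally, our statements are asymptotic. When $(2t-1)\Delta d$ is small, the remainder in Lemma~\ref{lem:expand} may dominate at practical network sizes.

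\end{document}
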